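# Learning the Graph for Semi-supervised Learning in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

To tune the Gaussian bandwidth of a similarity graph from data, one must compute how the classification loss varies with the bandwidth. For harmonic labels on a graph with $n$ nodes and $m$ edges, Sharma and Jones [2023] compute approximate feedback around one bandwidth in time $\tilde O(mn\sqrt\kappa)$, where $\kappa$ is a condition number. They assume that every soft label is convex and smooth in the bandwidth. We remove these assumptions and reduce the time to $\tilde O(m)$, with no dependence on $\kappa$.

Our algorithm covers the whole parameter range with $\tilde O(\sqrt H)$ queries, where $H\le n$ counts the distance scales at which nodes connect to the labeled set. It determines every prediction except those whose soft label is within $\eta$ of the rounding threshold, at a cost polylogarithmic in $1/\eta$. For smoothed inputs it recovers the exact loss outside a set of arbitrarily small measure. We show that the total time $\tilde O(m\sqrt H)$ for this task is optimal up to logarithmic factors.

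## 1 Introduction

Graph-based semi-supervised learning spreads a few known labels along the edges of a similarity graph. A standard choice is the harmonic solution of Zhu et al. [2003] with weights $e^{-d(u,v)^2/\sigma^2}$, whose accuracy depends strongly on the bandwidth $\sigma$. Balcan and Sharma [2021] proposed learning $\sigma$ from a sequence of related instances. The loss on one instance is a step function of $\sigma$. Since it might have very many pieces, their efficient learner computes only the piece containing the current bandwidth, which takes $\tilde O(n^4)$ time.

The fastest method we know of is the main result of Sharma and Jones [2023, Theorem 5.3]. If all soft labels $f_u(\sigma)$ are convex and smooth, it computes $(\epsilon,\epsilon)$-approximate semi-bandit feedback in time

$$O\Big(mn\sqrt{\kappa}\,\log\frac{n\Delta}{\epsilon\lambda_{\min}}\,\log\log\frac1\epsilon\Big).$$

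Here $\Delta$ is the length of the parameter range, and $\kappa$ and $\lambda_{\min}$ belong to the normalized grounded Laplacian. The factor $n$ comes from a separate root search for each node. The condition number can be exponential in $d_{\max}^2/\sigma^2$, where $d_{\max}$ is the largest edge length. Convexity is restrictive, and the authors ask whether it can be weakened.

We remove all three limitations. We show that on every graph the soft labels extend to bounded holomorphic functions on a strip in the variable $\log\sigma$. The width of the strip is at least $n^{-1/2}$ up to logarithms, however badly the Laplacian is conditioned. Logarithmically many linear solves then describe all nodes at once on a window of that width.

### 1.1 Main Contributions

- (Section 3) We prove that the soft labels are bounded by $2$ on a complex strip of width $\Omega(1/(\sqrt H\log^2 n))$. The *depth* $H$ is at most $\min\{n,\,1+d_{\max}^2/(\sigma_{\min}^2\ln n)\}$.
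- (Section 4) We compute $(\epsilon,\epsilon)$-approximate semi-bandit feedback on any instance in expected time $O(m\log^4(n/\epsilon))$, and we bound the size of the feedback system. For nearest-neighbor graphs of constant degree, the cost of a query falls from $\tilde O(n^2\sqrt\kappa)$ to $\tilde O(n)$. The entire range costs $\tilde O(n^{3/2})$, which is less than the earlier bound for one query.
- (Section 5) For smoothed distances or a random threshold, we show that the same algorithm isolates every change of every prediction. This gives online learners for the true loss that use nearly linear time per round.
- (Section 6) We construct instances whose loss needs $\Omega(m\sqrt H)$ pieces to describe, matching our total running time.

### 1.2 Related Work

**Data-driven graph learning.** We use the setting of Balcan and Sharma [2021] and the feedback model of Sharma and Jones [2023]. Du et al. [2025] bound the sample complexity of tuning the labeling algorithm. Wang et al. [2026] study online bandwidth selection with random misclassification costs, which make the threshold random. Their regret bound contains a factor $n^2$ and an exponential conditioning term. Sharma [2026] studies the computational complexity of data-driven configuration more broadly.

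**Laplacian solvers.** We call the solver of Koutis et al. [2011], which Calandriello et al. [2026] also use for harmonic labels on a fixed graph. Reducing arbitrary weights to polynomially bounded ones by separating scales is a known technique [Cohen et al., 2017], and entrywise accuracy is studied by Chen et al. [2024]. Lemma 4.1 is a version of these ideas adapted to our needs.

**Analytic tools.** Polynomial approximation of solution paths is well established; see, for example, Dong et al. [2024]. What we add is a region of analyticity that does not shrink with the condition number. Its proof uses the conjugation argument of Coifman et al. [1976] for commutators and Glaeser's [1963] inequality for nonnegative functions. Schild et al. [2018] prove a different polylogarithmic bound for the same projection matrix.

## 2 Notation and Formal Setup

An instance is a simple graph on $V=L\cup U$ with $n\ge3$ nodes and $m$ edges. The nodes of $L$ have labels in $\{0,1\}$, and $\tau:U\to\{0,1\}$ is the target labeling. Edge $e$ has squared length $a_e\ge0$ and weight $w_e=e^{-a_e/\sigma^2}$. The edge set does not depend on $\sigma$, as in complete and nearest-neighbor graphs.

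The soft label $f_u(\sigma)$ is the harmonic extension of the labels. Equivalently, it is the probability that the weighted random walk from $u$ first enters $L$ at a node labeled $1$. On a component with no labeled node we set $f_u=0$; such nodes are left out of the analysis below. The prediction is $c_u(\sigma)=\mathbb I[f_u(\sigma)>\theta]$, where $\theta\in(0,1)$ is normally $\frac12$. The loss $l(\sigma)$ is the fraction of $u\in U$ with $c_u(\sigma)\ne\tau(u)$.

The bandwidth lies in $[\sigma_{\min},\sigma_{\max}]$, which has length $\Delta$. We often use the coordinate $s=-2\ln\sigma$ and write $f_u(s)$. Its range has right endpoint $s_{\max}=-2\ln\sigma_{\min}$ and length $\Lambda=2\ln(\sigma_{\max}/\sigma_{\min})$.

Running times count operations on real numbers, including elementary functions, and are stated for $m\ge n$. The notation $\tilde O$ hides logarithmic factors, including $1+\Lambda$.

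**Definition 1** (Sharma and Jones, 2023). *$(\epsilon,\gamma)$-approximate semi-bandit feedback with system size $M$* is given by a partition of the range into $M$ sets. A query $\sigma_0$ returns the set $A$ containing it and a function $\tilde l$ on $A$ such that $|\tilde l-l|\le\gamma$ outside a subset of $A$ of measure at most $\epsilon$.

The system size matters, since a partition into intervals of length $\epsilon$ satisfies the definition vacuously. We therefore bound $M$ as well as the time.

For $u\in U$, let $\beta(u)$ be the minimum, over paths from $u$ to $L$, of the largest $a_e$ on the path. Put $\beta=-\infty$ on $L$. The bottleneck version of Dijkstra's algorithm computes $\beta$ in time $O(m\log n)$.

**Definition 2** (Levels and depth). For $\Gamma>0$, the *$\Gamma$-levels* $V_1,V_2,\dots$ partition $U$ greedily. Let $\alpha_j$ be the least value of $\beta$ among unassigned nodes, and let $V_j$ consist of the unassigned nodes with $\beta\le\alpha_j+\Gamma$. The *depth* $H$ is the number of levels for $\Gamma=\sigma_{\min}^2\ln n$.

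Since $\alpha_{j+1}>\alpha_j+\Gamma$, the bound on $H$ in Section 1.1 follows. Any upper bound on $H$ that is at most $n$ may be used in its place. Set

$$h=\frac1{1500\sqrt H\,\ln^2n},\qquad J=\Big\lceil\frac{2\Lambda}h\Big\rceil=O\big(1+\Lambda\sqrt H\log^2n\big).$$

We divide the range of $s$ into $J$ equal intervals, called *windows*. Each has length at most $h/2$.

## 3 Analytic Structure of the Soft Labels

The following property holds on every instance and takes the place of convexity.

**Theorem 3.1.** *Each $f_u(s)$ extends holomorphically to a neighborhood of $\{z:\operatorname{Re}z\le s_{\max}+\frac12,\ |\operatorname{Im}z|\le h\}$, and $|f_u|\le2$ on this set. In particular, $|f_u'(s)|\le2/h$ and $|f_u''(s)|\le4/h^2$ for real $s\le s_{\max}$.*

*Proof Sketch.* A complex bandwidth replaces each weight $w_e$ by $w_e^{1+iy}$. The electrical projection commutes with the matrix of log-weights up to an error of norm $O(\log n)$. This keeps the complex Laplacian invertible for $|y|$ up to order $1/\log n$.

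Next we stop the random walk each time it reaches an earlier level. Each resulting hitting distribution extends to complex parameters with $\ell_1$ norm at most $n^3$. Because it is a probability vector for real parameters, its norm is in fact $1+O(y^2\log^4n)$ for small $y$. Multiplying over $H$ levels gives the theorem. The full proof is in Appendix B. □

## 4 Nearly Linear Time with Approximation Guarantees

We first evaluate the soft labels at a single bandwidth. Standard solvers control the energy norm, which says little about weakly connected nodes. The next lemma, proved in Appendix C, controls every coordinate.

**Lemma 4.1.** *For any $\sigma>0$ and $\xi\in(0,\frac12)$, one can compute all $f_u(\sigma)$ to additive error $\xi$ in expected time $O(m\log^2n\,\log(n/\xi))$. The output is always correct.*

---

**Algorithm 1** WindowFeedback$(I,\eta)$

1. Set $D=\lceil\log_2(8/\eta)\rceil$.
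2. At the $D+1$ Chebyshev nodes of the window $I$, compute all soft labels to error $4^{-D}$ by Lemma 4.1.
3. For each $u$, let $q_u(s)$ be the polynomial of degree at most $D$ interpolating these values.
4. Regard $I$ as $2^D$ equal cells. On the cell with left endpoint $x$, define $\hat c_u=1$ if $q_u(x)>\theta+\eta/2$, define $\hat c_u=0$ if $q_u(x)<\theta-\eta/2$, and define $\hat c_u={?}$ otherwise. Find the breakpoints of $\hat c_u$ by Sturm bisection.
5. Sort all breakpoints. Return the functions $\hat c_u$ and the step function $\tilde l=|\{u:\hat c_u\ne\tau(u)\}|/|U|$.

---

We can now state our main theorem.

**Theorem 4.2.** *For every instance, window and $\eta\in(0,\frac12]$, Algorithm 1 runs in expected time $O(m\log^4(n/\eta))$. Each $\hat c_u$ has $O(\log(1/\eta))$ pieces. For every $u$ and every $\sigma$ in the window:*

1. *if $\hat c_u(\sigma)\ne{?}$, then $f_u(\sigma)\ne\theta$ and $\hat c_u(\sigma)=c_u(\sigma)$;*
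2. *if $\hat c_u(\sigma)={?}$, then $|f_u(\sigma)-\theta|\le\eta$.*

*Proof.* By Theorem 3.1, $|f_u|\le2$ on the disc of radius $h$ about the center of $I$. The half-length of $I$ is at most $h/4$. So the Taylor polynomial of degree $D$ has error at most $2\sum_{k>D}4^{-k}\le4^{-D}$ on $I$.

The Lebesgue constant of the Chebyshev nodes is at most $1+\frac2\pi\ln(D+1)\le D+1$ [Rivlin, 1974]. Including the error in the data, and using $D\ge4$, we get

$$\sup_I|q_u-f_u|\le(2D+3)4^{-D}\le2^{-D}\le\eta/8 .$$

A cell has length at most $h\eta/16$, so $f_u$ varies by at most $\eta/8$ on it. Hence $|f_u-q_u(x)|\le\eta/4$ on the cell with left endpoint $x$. Claims 1 and 2 follow.

The value of $\hat c_u$ can differ from one cell to the next only if the closure of the first cell contains a root of a nonconstant polynomial $q_u-\theta\pm\eta/2$. There are at most $4D$ such cells.

To find them, compute the Sturm sequences of the square-free parts of these polynomials in $O(D^2)$ operations. The degrees of the Euclidean quotients sum to at most $D$, so a sequence can be evaluated through its recurrence in $O(D)$ operations. This tests whether an interval contains a root. Bisection has $D$ stages with $O(D)$ surviving intervals each, so it costs $O(D^3)$ per node.

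Step 2 costs $O(Dm\log^2n\log(n/\eta))$. Steps 3 and 4 cost $O(nD^3)$, and step 5 costs $O(nD\log(nD))$. □

Let $\mathcal N(\eta,\gamma)$ be the set of bandwidths at which more than $\gamma|U|$ nodes are *near ties*, meaning $|f_u(\sigma)-\theta|\le\eta$.

**Corollary 4.3.** *Let $\epsilon>0$, $\gamma\ge0$ and $\eta\in(0,\frac12]$.*

1. *On every instance, $(\epsilon,\gamma)$-approximate semi-bandit feedback can be computed in expected time $O(m\log^4(n/\eta))$ per query, with system size at most $J+\operatorname{vol}(\mathcal N(\eta,\gamma))/\epsilon$.*
2. *In expected time $O(Jm\log^4(n/\eta))$, one can compute a step function on the whole range that is within $\gamma$ of $l$ outside $\mathcal N(\eta,\gamma)$.*
3. *Suppose each $f_u$ is convex in $\sigma$ and $\mu=\min_u|\min_\sigma f_u(\sigma)-\theta|>0$. If $\epsilon\le\Delta$ and $\eta=\epsilon\mu/(4n\Delta)$, then $\operatorname{vol}(\mathcal N(\eta,0))\le\epsilon$.*

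*Proof.* Call $\sigma$ *flagged* if $\hat c_u(\sigma)={?}$ for more than $\gamma|U|$ nodes. By Theorem 4.2, flagged points lie in $\mathcal N(\eta,\gamma)$, and $|\tilde l-l|\le\gamma$ at all other points. Running the algorithm on every window proves part 2.

For part 1, fix the random bits for each window independently of the query. Cut a window wherever the flagged measure, accumulated from its left end, reaches a positive multiple of $\epsilon$. This gives the stated number of sets, each with flagged measure at most $\epsilon$. A query needs one run of Algorithm 1 and one scan of its output.

For part 3, let $g=f_u-\theta$, and note that $\eta\le\mu/2$. If $\min g\ge\mu$, then $u$ is never a near tie. Otherwise $g(\sigma^*)\le-\mu$ at a minimizer $\sigma^*$. To the right of $\sigma^*$, the set $\{|g|\le\eta\}$ is empty or an interval $[a,b]$. By convexity the slope on it is at least $\mu/(2(a-\sigma^*))$, so $b-a\le4\eta(a-\sigma^*)/\mu$. The left side is symmetric. Each node therefore contributes measure at most $4\eta\Delta/\mu=\epsilon/n$. □

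With $\eta=\gamma=\epsilon$, part 1 gives the conclusion of Theorem 5.3 of Sharma and Jones [2023] without its hypotheses. It removes the factor $n\sqrt\kappa$ and the dependence on $\lambda_{\min}$, at the price of randomization and extra logarithms.

**Remark 1.** An adversarial instance can keep a soft label extremely close to $\theta$ on a long interval. Algorithm 1 then reports a near tie and does not decide it. No method that only reads $\eta$-accurate soft labels can decide all such ties. Part 3 deals with them in the nondegenerate convex case, and Section 5 does so without convexity.

**Remark 2.** The earlier algorithms return one constant piece of the loss. Ours returns all pieces within one window. A piece that extends beyond the window can be followed through adjacent windows, at no more than the cost in part 2.

## 5 Exact Feedback for Smoothed Instances

Online guarantees for graph learning usually assume some randomness in the instances. We show that such randomness also makes near ties negligible. In this section $\sigma_{\max}\ge2\sigma_{\min}$, and $m$ and $H$ denote deterministic upper bounds.

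**Definition 3.** For $\varphi\ge1$, a random instance, with a possibly random threshold, is *$\varphi$-spread* if $\Pr[|f_u(\sigma)-\theta|\le\eta]\le\varphi\eta$ for every $u$, every $\sigma$ in the range and every $\eta>0$.

**Lemma 5.1.**

1. *If $\theta$ has conditional density at most $\rho$ given the graph and labels, the instance is $2\rho$-spread.*
2. *Let $\theta=\frac12$, and let the edge set be fixed or be the mutual $k$-nearest-neighbor graph. Suppose each squared distance has conditional density at most $\rho$ given the labels and the other distances. Then the instance is $(4+3\rho n^2\sigma_{\max}^2)$-spread.*

Our bounds depend only on $\log\varphi$, so inverse polynomial noise is enough.

**Theorem 5.2.** *Consider a $\varphi$-spread instance. Let $0<\epsilon\le\sigma_{\max}$, $\delta\in(0,1)$ and $X=n\varphi\Lambda\sigma_{\max}/(\epsilon\delta)$. Run Algorithm 1 on each window with $\eta=(h/8X)^2$, in expected time $O(m\log^4X)$ per window. With probability at least $1-\delta$:*

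1. *$\tilde l=l$ outside a set of total measure at most $\epsilon$. Thus the windows give $(\epsilon,0)$-approximate feedback with system size $J$.*
2. *Every solution of $f_u(\sigma)=\theta$ lies in a maximal interval on which $\hat c_u={?}$. Each such interval has length at most $\epsilon$ and contains at most one solution.*

*On this event the true loss has $O(nJ\log X)=\tilde O(n^{3/2})$ pieces.*

In online learning, the learner chooses $\sigma_t$ and then sees instance $t$, including its threshold. Its regret is $\mathbb E[\sum_tl_t(\sigma_t)-\min_\sigma\sum_tl_t(\sigma)]$.

**Corollary 5.3.** *Let $T$ instances be independent and $\varphi$-spread, not necessarily identically distributed, and put $Y=nT\varphi\Lambda$. Each row below is achieved by some learner.*

| Revealed after each round | Expected time per round | Regret |
|---|---|---|
| target labels | $O(m\log^4Y)$ | $O(\sqrt{JT\log Y})$ |
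| target labels | $O(Jm\log^4Y)$ | $O(\sqrt{T\log Y})$ |
| only $l_t(\sigma_t)$ | $O(m\log^4Y)$ | $O(\sqrt{nJT}\,\log Y)$ |

The results of this section are proved in Appendix D.

## 6 A Matching Lower Bound

The factor $\sqrt H$ cannot be avoided if the loss is to be written out. We make the random walk count coin flips modulo an integer, as a branching program for the coin problem would [Braverman et al., 2021].

**Theorem 6.1.** *For all sufficiently large integers $q$ and all integers $r\ge q^3$, there is an instance on the range $[\frac12,1]$ with $n,m=\Theta(r)$, maximum degree $4$ and depth $H\le q^2+1$ that has the following property. For every $\theta\in[\frac14,\frac34]$, any step function equal to $l$ outside a set of measure $n^{-3}$ has $\Omega(mq)=\Omega(m\sqrt H)$ pieces.*

*Proof.* Put $N=q^2$ and $K=\ln(40N)$. Take *counter* nodes $(i,j)$ with $0\le i\le N$ and $j\in\mathbb Z_{8q}$. For $i<N$, join $(i,j)$ to $(i+1,j+1)$ with squared length $(N-i)K$, and to $(i+1,j)$ with squared length $(N-i)K+1$. Label $(N,j)$ by $0$ if $0\le j<4q$, and by $1$ otherwise.

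Add a path $v_0,\dots,v_r=(0,0)$ with all squared lengths $(N+1)K$, and label $v_0$ by $0$. The function $\beta$ takes $N+1$ values on $U$, so $H\le N+1$. Adding a constant to all squared lengths changes neither $f$ nor $H$, so the lengths can be made to extend to a metric.

The instance consists of two copies of this graph. Unlabeled counter nodes have target $0$ in one copy and $1$ in the other, so their total error is constant. The nodes $v_1,\dots,v_{r-1}$ have target $0$ in both copies.

Let $F=f_{(0,0)}$ and $t=\sigma^{-2}\in[1,4]$. At each unlabeled counter node, the walk fails to move to the next layer with probability at most $2e^{-K}=1/(20N)$. Given that it moves to the next layer, it increments $j$ with probability $p=1/(1+e^{-t})$. So $F$ is within $\frac1{20}$ of the expected label of $(N,Z\bmod 8q)$, where $Z\sim\mathrm{Bin}(N,p)$.

Chebyshev's inequality gives $\Pr[|Z-Np|\ge2q]\le\frac1{16}$. Hence, when $Np=2q+4qb$ for an integer $b$, we have $F<\frac18$ for even $b$ and $F>\frac78$ for odd $b$. As $p$ covers $[0.74,0.98]$, there are $\Omega(q)$ disjoint intervals on which $F$ sweeps across $[\frac18,\frac78]$.

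Harmonicity on the path gives $f_{v_k}=kF/r$. So $v_k$ is predicted $1$ exactly when $F>\theta r/k$. For $6r/7\le k<r$, these critical values lie in $[\frac14,\frac78]$ and are at least $1/(4r)$ apart. The loss takes a different value when $F$ is in each of the $\Omega(r)$ gaps between them.

By Theorem 3.1, $|dF/d\sigma|\le8/h$. During each sweep, $F$ therefore spends measure at least $h/(32r)>n^{-3}$ in each gap. The step function must take $\Omega(r)$ values on each of the $\Omega(q)$ sweeps. □

With $\theta$ uniform on $[\frac14,\frac34]$, this instance is $4$-spread. So for $\epsilon=n^{-3}$ and depths up to order $n^{2/3}$, the total time $\tilde O(m\sqrt H)$ in Theorem 5.2 is optimal up to logarithms among algorithms that list the pieces. The lower bound does not cover coarse approximations of the loss, such as constant $\gamma$.

## 7 Conclusion

Feedback for tuning the Gaussian bandwidth can be computed in nearly linear time, without convexity and without a well-conditioned Laplacian. The cost of covering the whole range is governed by the square root of the depth. Our results are theoretical, and we have not optimized the constants. Natural next questions are to treat several bandwidths at once and to close the gap between $n^{4/3}$ and $n^{3/2}$ for sparse graphs of unrestricted depth.

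## References

- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- M.-F. Balcan, D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.
- M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- D. Calandriello, A. Lazaric, M. Valko. Large-scale semi-supervised learning with online spectral graph sparsification. arXiv:2604.26550, 2026.
- J. Chen, M. Ghadiri, H.-A. Nguyen, R. Peng, J. Yang. Entrywise approximate Laplacian solving. arXiv:2409.10022, 2024.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
- R. Coifman, R. Rochberg, G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.*, 1976.
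- Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. arXiv:2410.14885, 2024.
- A. Y. Du, E. Huang, D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- I. Koutis, G. Miller, R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. *FOCS*, 2011.
- T. Rivlin. *The Chebyshev Polynomials*. Wiley, 1974.
- A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.
- D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
- D. Sharma, M. Jones. Efficiently learning the graph for semi-supervised learning. *UAI*, 2023. arXiv:2306.07098.
- Z. Wang, Y. Miao, Y. Hu, H. Liu. Sharp root anti-concentration via projective incidence and ordered root laws. arXiv:2608.01670, 2026.
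- X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A Levels and Electrical Flows

For the $\Gamma$-levels, put $S_j=L\cup V_1\cup\dots\cup V_{j-1}$ and $R_j=V\setminus S_j$.

**Lemma A.1.** *Every edge between $S_j$ and $R_j$ has $a_e\ge\alpha_j$. Every $u\in V_j$ has a simple path to $S_j$ whose edges all have $a_e\le\alpha_j+\Gamma$.*

*Proof.* If $e$ joins $x\in R_j$ to $x'\in S_j$, then $\alpha_j\le\beta(x)\le\max\{a_e,\beta(x')\}$, while $\beta(x')<\alpha_j$. For the second claim, stop an optimal path for $\beta(u)$ when it first enters $S_j$. □

Fix $S\supseteq L$ and $R=V\setminus S$, and keep only the edges with an endpoint in $R$. Let $B$ be their signed incidence matrix with columns restricted to $R$, and let $W$ be the diagonal matrix of weights. Every node is connected to $S$, so $B$ has full column rank.

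The edge differences of a function $g$ are $\nabla g=Bg_R+b$. Here $b$ is supported on the edges between $S$ and $R$, where it equals plus or minus the boundary value. The function $g$ is harmonic on $R$ when $B^\top W\nabla g=0$.

Electrical currents are acyclic, so they decompose into paths from sources to sinks. In particular, a unit current carries at most $1$ on each edge. The unit current from $u\in R$ to $S$ is $i^u=WB(B^\top WB)^{-1}\mathbf 1_u$. Its potential lies between $0$ and the effective resistance from $u$ to $S$. Hence, for any path $\pi$ from $u$ to $S$,

$$|i^u_e|\le\min\Big\{1,\ w_e\sum_{e'\in\pi}w_{e'}^{-1}\Big\}.\tag{1}$$

Suppose $g$ is harmonic for $w$, and $\bar g$ is harmonic for weights $\bar w\ge0$ with the same values on $S$. Then $B^\top WB(\bar g_R-g_R)=B^\top(W-\bar W)\nabla\bar g$, so

$$\bar g_u-g_u=\sum_ei^u_e\Big(1-\frac{\bar w_e}{w_e}\Big)\nabla_e\bar g.\tag{2}$$

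## B Proof of Theorem 3.1

Let $P=W^{1/2}B(B^\top WB)^{-1}B^\top W^{1/2}$, the orthogonal projection onto the range of $W^{1/2}B$. Vectors may be complex. Unmarked norms are Euclidean or spectral.

**Lemma B.1.** *For any positive weights, any real $y$ with $|y|\le1/(22\ln n)$, and any $x$ in the range of $P$, we have $\|PW^{iy}x\|\ge\frac12\|x\|$.*

*Proof.* The function $\Phi(\zeta)=W^\zeta PW^{-\zeta}$ is entire. Its norm depends only on $\operatorname{Re}\zeta$, because $W^{iy}$ is unitary. Also $\|\Phi(0)\|\le1$.

Each column of $\Phi(\frac12)=WB(B^\top WB)^{-1}B^\top$ is a unit current in the graph with $S$ contracted to one node. Its entries therefore have modulus at most $1$, which gives $\|\Phi(\frac12)\|\le m\le n^2$. The same bound holds for the transpose $\Phi(-\frac12)$.

By the three lines theorem, $\|\Phi(\zeta)\|\le n^{4|\operatorname{Re}\zeta|}$ for $|\operatorname{Re}\zeta|\le\frac12$. Cauchy's estimate on circles of radius $1/(4\ln n)$ then gives $\|\Phi'\|\le4e\ln n\le11\ln n$ on the imaginary axis. Thus

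$$\|W^{iy}P-PW^{iy}\|=\|\Phi(iy)-\Phi(0)\|\le11|y|\ln n\le\tfrac12 .$$

Since $\|W^{iy}Px\|=\|x\|$, the lemma follows. □

Now take $\Gamma=\sigma_{\min}^2\ln n$ and $\vartheta=1/(25\ln n)$, and set

$$\Omega=\{z:\operatorname{Re}z<s_{\max}+\ln2,\ |\operatorname{Im}z|<\vartheta\}.$$

Fix $u\in V_j$. For real $s$, let $p(s)=(p_v(s))_{v\in S_j}$ be the distribution of the node at which the walk from $u$ first enters $S_j$.

**Lemma B.2.** *The function $p$ extends holomorphically to $\Omega$, with $\|p(z)\|_1\le n^3$.*

*Proof.* Take $S=S_j$. For $z\in\Omega$, write $e^z=t(1+iy)$. Then $0<t<2/\sigma_{\min}^2$ and $|y|=|\tan\operatorname{Im}z|\le1/(22\ln n)$. With $w_e=e^{-ta_e}$, the matrix of complex weights $\exp(-a_ee^z)$ is $W^{1+iy}$.

By Lemma B.1, $B^\top W^{1+iy}B$ has trivial kernel. So the system $B^\top W^{1+iy}(Bg_R+b)=0$ has a unique solution, which is holomorphic in $z$. Writing its $u$ coordinate as $g_u=\sum_{v\in S_j}p_v(z)g_v$ defines the extension.

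Suppose $|g_v|\le1$ on $S_j$, and put $\omega=e^{-t\alpha_j}$. Lemma A.1 gives $\|W^{1/2}b\|\le\sqrt{m\omega}$. The vector $x=W^{1/2}Bg_R$ satisfies $PW^{iy}x=-PW^{iy}W^{1/2}b$. So $\|x\|\le2\sqrt{m\omega}$ by Lemma B.1.

The path from $u$ in Lemma A.1 has fewer than $n$ edges, each of weight at least $\omega/n^2$. Summing $Bg_R$ along it and applying Cauchy–Schwarz gives

$$|g_u|\le\|x\|\sqrt{n^3/\omega}\le2\sqrt{mn^3}\le n^3 .$$

Maximizing over the boundary values proves the claim. □

**Lemma B.3.** *Let $r=1/(150\ln^2n)$. For real $s\le s_{\max}+\frac12$ and real $|y|\le r/2$, we have $\|p(s+iy)\|_1\le1+66y^2/r^2$.*

*Proof.* The open disc of radius $\vartheta$ about $s$ lies in $\Omega$. If $|g_v|\le1$, then $\sum_vg_vp_v$ is bounded by $n^3$ on this disc and by $1$ on its real diameter.

In the upper unit half-disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$. This is at most $2|\zeta|$ when $|\zeta|\le\frac12$. The two-constants theorem, applied to both half-discs, therefore gives

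$$\|p(z)\|_1\le n^{6|z-s|/\vartheta}\le e\qquad\text{for }|z-s|\le r=\frac{\vartheta}{6\ln n}.$$

Let $\mu_v$ be the mean of $|p_v|$ on the circle $|z-s|=r$, and put $M_v=16\mu_v/r^2$. Then $\sum_vM_v\le44/r^2$. Cauchy's formula gives $p_v(s)\le\mu_v$, and $|p_v''(z)|\le M_v$ for $|z-s|\le r/2$. Coordinates with $\mu_v=0$ vanish identically and can be ignored.

We claim Glaeser's inequality $p_v'(s)^2\le2p_v(s)M_v$. Since $p_v\ge0$ on the real axis, this is clear if $p_v(s)=0$. Otherwise, Taylor's theorem gives

$$0\le p_v(s)-k|p_v'(s)|+M_vk^2/2\qquad\text{for }0\le k\le r/2 .$$

The choice $k=\sqrt{2p_v(s)/M_v}\le r/\sqrt8$ proves the claim.

Because $p_v(s)$ and $p_v'(s)$ are real,

$$|p_v(s+iy)|\le\sqrt{p_v(s)^2+y^2p_v'(s)^2}+\tfrac12M_vy^2\le p_v(s)+\tfrac32M_vy^2 .$$

Now sum over $v$. □

*Proof of Theorem 3.1.* For $u\in V_j$ and real parameters, the strong Markov property gives $f_u=\sum_{v\in S_j}p_vf_v$. By induction on $j$, this formula extends $f_u$ holomorphically to $\Omega$. Since $h=r/(10\sqrt H)$, the same induction and Lemma B.3 give

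$$|f_u(s+iy)|\le(1+66h^2/r^2)^H\le e^{0.66}<2$$

for $s\le s_{\max}+\frac12$ and $|y|\le h$. The derivative bounds are Cauchy's estimates on discs of radius $h$. □

## C Proof of Lemma 4.1

We use Theorem 4.6 of Koutis et al. [2011] in the following weaker form. Let $A$ be a positive definite, diagonally dominant matrix of order at most $n$ with $m'$ nonzero entries. Given $Ax$, one can compute $\hat x$ with $\|\hat x-x\|_A\le\delta\|x\|_A$ in expected time $O(m'\log^2n\,\log(1/\delta))$.

Set $K=2n^5/\xi$, and form the levels with $\Gamma=\sigma^2\ln K$. We process them in order. At stage $j$ we hold values in $[0,1]$ on $S_j$ with error at most $(j-1)\xi/n$. Let $g$ be their harmonic extension. By the maximum principle, $g$ is within $(j-1)\xi/n$ of $f$. It remains to approximate $g$ on $V_j$ to error $\xi/n$ and clip the result to $[0,1]$.

**Changing the weights.** Put $\omega=e^{-\alpha_j/\sigma^2}$. Form $\bar w$ by deleting the edges of weight below $\omega/K^2$ and lowering the weights above $K\omega$ to $K\omega$. Let $\bar g$ be the harmonic extension for $\bar w$, set to $0$ on components that miss $S_j$. It takes values in $[0,1]$. We bound the terms of (2) for $u\in V_j$.

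For a deleted edge, Lemma A.1 gives a path from $u$ to $S_j$ with weights at least $\omega/K$. So (1) gives $|i^u_e|\le n/K$, while $|\nabla_e\bar g|\le1$.

For a lowered edge, decompose the current of $\bar g$ into paths. Each path starts on an edge leaving $S_j$, and each such edge carries at most $\omega$ by Lemma A.1. So no edge carries more than $m\omega$. Hence $|\nabla_e\bar g|\le m/K$, while $|i^u_e|\le1$.

Altogether, $|\bar g_u-g_u|\le n^4/K=\xi/(2n)$.

**Solving the changed system.** To find $\bar g$ on $V_j$, it suffices to solve on the set $C_j$ of nodes joined to $V_j$ by surviving edges inside $R_j$. These nodes have $\beta\le\alpha_j+2\Gamma$, so $C_j\subseteq V_j\cup V_{j+1}$.

Let $A$ be the grounded Laplacian on $C_j$ for the weights $\bar w/\omega$. These weights lie in $[K^{-2},K]$, and each node has a path to $S_j$. Cauchy–Schwarz along this path gives $x_v^2\le nK^2\,x^\top Ax$ for every real $x$. So the eigenvalues of $A$ lie in $[(nK)^{-2},\,2nK]$.

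Running the solver with $\delta=(nK)^{-O(1)}$ gives a residual of norm at most $\xi/(2n^3K^2)$. We check the residual and repeat the call if necessary. The residual bound certifies error at most $\xi/(2n)$ in every coordinate, which completes the stage.

Each edge occurs in at most four of these systems. The total expected time is therefore $O(m\log^2n\,\log(n/\xi))$. □

## D Proof Details from Section 5

*Proof of Lemma 5.1.* Part 1 is immediate. For part 2, fix $u$ and $\sigma$. We may assume $\eta\le\frac14$.

Identity (2) with $S=L$ gives $\partial f_u/\partial\ln w_e=-i^u_e\nabla_ef$. Decompose $i^u$ into paths from $u$ to $L$. Since $f_u=-(i^u)^\top b$, the paths ending at label $1$ have total weight $f_u$. Along these paths $f$ changes by $1-f_u$, and along the others it changes by $f_u$. Therefore

$$\sigma^2\sum_e\Big|\frac{\partial f_u}{\partial a_e}\Big|=\sum_e|i^u_e|\,|\nabla_ef|\ge2f_u(1-f_u).$$

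The right side is at least $\frac38$ on the event $\mathcal E=\{|f_u-\frac12|\le\eta\}$. Summing over all pairs $e$, with non-edges contributing zero, we obtain

$$\Pr[\mathcal E]\le\frac83\sigma^2\sum_e\mathbb E\Big[\mathbb I[\mathcal E]\,\Big|\frac{\partial f_u}{\partial a_e}\Big|\Big].$$

Condition on the labels and on all distances except $a_e$. The pair $e$ is an edge for $a_e$ in some interval, and the edge set is constant on that interval. For mutual nearest neighbors, this holds because both endpoints' neighbor sets stay the same as long as each contains the other.

On this interval, Kirchhoff's forest formula expresses $f_u$ as a ratio of two affine functions of $w_e$. So $f_u$ is monotone in $a_e$, and the integral of $\mathbb I[\mathcal E]\,|\partial f_u/\partial a_e|$ over $a_e$ is at most $2\eta$. Each expectation is thus at most $2\rho\eta$. There are fewer than $n^2/2$ pairs, so $\Pr[\mathcal E]\le3\rho n^2\sigma^2\eta$. □

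*Proof of Theorem 5.2.* We have $\log(n/\eta)=O(\log X)$, which gives the running time. By Fubini's theorem,

$$\mathbb E\operatorname{vol}(\mathcal N(\eta,0))\le n\varphi\eta\Delta\le\epsilon\delta/2 .$$

By Markov's inequality and Theorem 4.2, part 1 fails with probability at most $\delta/2$.

For part 2 we use the argument of Bulinskaya's classical lemma. Suppose some $u$ and some $s$ in the range satisfy $|f_u(s)-\theta|\le\eta$ and $|f_u'(s)|\le\sqrt\eta/h$. Since $|f_u''|\le4/h^2$, we then have $|f_u-\theta|\le4\eta$ on a subinterval of the range of $s$-length $h\sqrt\eta$.

The expected $s$-measure of the set where some node has $|f_u-\theta|\le4\eta$ is at most $4n\varphi\eta\Lambda$. So such a pair $(u,s)$ exists with probability at most $4n\varphi\Lambda\sqrt\eta/h\le\delta/2$.

If no such pair exists, then $|f_u'|>\sqrt\eta/h$ on every interval where $\hat c_u={?}$. Thus $f_u$ is strictly monotone there, and the interval has $s$-length at most $2h\sqrt\eta$. Its $\sigma$-length is at most $\sigma_{\max}h\sqrt\eta\le\epsilon$. By Theorem 4.2, these intervals contain all solutions of $f_u=\theta$, and there are $O(J\log X)$ of them per node. The loss can change only at such solutions. □

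*Proof of Corollary 5.3.* We use a special case of the Exp3-SET guarantee of Alon et al. [2017]. Suppose there are $N'$ actions with losses in $[0,1]$. In each round they are partitioned into at most $M$ classes, and playing an action reveals its class and the losses in that class. Then the expected regret is at most $\sqrt{2MT\ln N'}$.

Divide the range of $s$ into $N=\lceil4T^3(n\varphi\Lambda/h)^2\rceil$ equal closed intervals, and use their endpoints as actions. Suppose $l_t$ is not constant on one of these intervals. Then some $f_u$ equals $\theta$ in it, so $|f_u-\theta|\le2\Lambda/(hN)$ at its left endpoint. This has probability at most $p=2n\varphi\Lambda/(hN)$.

By independence, the probability that some interval has two such rounds is at most $NT^2p^2\le1/T$. So in expectation, the best action has total loss within $2$ of the best bandwidth.

Take $\eta=1/(T^2(N+1)n\varphi)$. With probability at least $1-1/T$, no node is a near tie at any action in any round. On this event, Algorithm 1 gives exact predictions at all actions. The learner then behaves exactly as one that receives the true losses on the same classes. The complementary event adds at most $1$ to the regret.

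The three rows use the following classes.

1. The windows, so that $M=J$.
2. The whole range, so that $M=1$.
3. The maximal subintervals of windows on which every $\hat c_u$ is constant, so that $M=O(nJ\log Y)$. These are computed without $\tau$. On the event above, all actions in the played class have the observed loss.

The regret is at most $\sqrt{2MT\ln(N+1)}+3$, and both $\log N$ and $\log(n/\eta)$ are $O(\log Y)$.

Finally, store the weights of Exp3-SET in a segment tree whose nodes are created on demand. Sampling, summing over an interval and multiplying on an interval each cost $O(\log N)$. Each computed window causes $O(n\log Y)$ such operations, which is within the stated time. □
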